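\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{\LARGE \bf Protecting Every Coalition in Multi-Agent\\ Stage-wise Conservative Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one decision serves many users, a safety guarantee for the average user can hide serious harm to a minority. We study a network of $N$ heterogeneous agents who play a common action in a linear bandit. In every round, every coalition of at least $k$ agents must keep a $(1-\alpha)$ fraction of its own baseline reward. The case $k=N$ is the existing model, in which collaboration divides the regret by $\sqrt N$. For fixed dimension, small $\alpha$, large horizon $T$ and every $k\le N/2$, we prove that the minimax regret is $\Theta\big(\frac{\sqrt T}{\alpha}\cdot\frac{\log(N/k)}{\sqrt{\log N}}\big)$, with no hidden logarithms. Consequently: (i) protecting every half of the network reduces the gain from collaboration from $\sqrt N$ to $\sqrt{\log N}$, (ii) a large network helps exactly when $\log(N/k)\ll\sqrt{\log N}$, and (iii) protecting coalitions of size $N^{0.99}$ is as hard as protecting each individual. The proof determines, for every $k\le N$, the minimax error of estimating the average of the $k$ smallest of $N$ normal means. This error has order $N^{-1/2}+\log\binom Nk/(k\sqrt{\log N})$.
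\end{abstract}

\section{Introduction}

In a stage-wise conservative linear bandit, a learner maximizes an unknown linear reward and may never fall far below a given baseline \cite{khezeli,moradipari}. Afsharrad, Moradipari and Lall \cite{source} extended this problem to a network of $N$ agents who share one action but have different reward parameters. Both their objective and their constraint refer to the average parameter. Averaging reduces noise, and their regret bound improves with the network size as $1/\sqrt N$.

Their motivating application is a recommender system that should never badly disappoint its users. However, an action that is safe on average may give nothing to half of the users, provided that the other half gain enough. We therefore ask: \emph{how much of the gain from collaboration survives if the guarantee must hold for every group of $k$ agents?}

Two simple arguments suggest opposite answers. Each group can average its noise, which suggests a factor $1/\sqrt k$. On the other hand, there are $\binom Nk$ groups, and a union bound cancels the averaging and leaves $\sqrt{\log(eN/k)}$. We show that the correct factor is
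\begin{equation}\label{eq:psi}
\psi(N,k)=\frac1{\sqrt N}+\frac{\log\binom Nk}{k\sqrt{\log(eN)}} .
\end{equation}
The network beats the union bound by estimating how badly the worst coalition fares without identifying its members. Our lower bound shows that no policy does better, even with free and instantaneous communication.

\subsection{Previous work}

\textbf{Conservative and Safe Bandits.}
Exploring safely by moving toward the baseline is an idea from \cite{khezeli,moradipari}. We combine it with elimination and optimal design \cite{lattimore}, as was done for safe bandits in \cite{hutchinson}. With several unknown linear constraints and safety margin $\gamma$, confidence-set methods have regret $\tilde O(d\sqrt T/\gamma)$ \cite{pacchiano}. They certify the constraints one by one, so here their confidence widths carry the factor $\sqrt{\log(eN/k)}$ and show no gain from collaboration.

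\textbf{Multi-agent Bandits.}
Communication costs that enter the regret additively appear in \cite{martinez,amani}, and we claim no novelty for that feature of our bound. Baseline constraints for individual users or tasks are studied in \cite{das,lin}, where each receives its own action. Individual reward guarantees under a common action are studied in \cite{manupriya}, which allows violations and bounds their total. To our knowledge, stage-wise constraints on coalitions of intermediate size have not been considered.

\textbf{Nonsmooth Functionals of Normal Means.}
We use polynomial approximation and moment matching, following Lepski, Nemirovski and Spokoiny \cite{lns} and Cai and Low \cite{cailow}. The latter obtain the rate $1/\sqrt{\log N}$ for the average absolute mean, a close relative of our case $k=N/2$. Collier, Comminges and Tsybakov \cite{cct} treat sparse vectors, where the transition occurs at sparsity $\sqrt N$. They also estimate powers by products of independent copies, a device they credit to Nemirovski and which we borrow.

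The closest statistical result is due to Carpentier, Delattre, Roquain and Verzelen \cite{cdrv}. They estimate the smallest mean when at least $k$ coordinates attain it. For $k\le N/2$ their Gaussian rate is $\log^2(N/k)/\log^{3/2}N$, which is thus a lower bound for our estimation problem. The union bound gives the upper bound $\sqrt{\log(N/k)}$. Our rate $\log(N/k)/\sqrt{\log N}$ improves both whenever $\log(N/k)=o(\log N)$. The same expression occurs in \cite{cdrv} for a different model, with arbitrary one-sided non-Gaussian contamination. Our main new tools are a pair of moment-matched priors that separate at any prescribed tail level, and an estimator that attains the rate uniformly over actions under unknown sub-Gaussian noise.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $v_+=\max(v,0)$ and $\ell=\log(eN)$. The projection onto $[-b,b]$ is $\clip_b$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. If $j=\min(k,N-k)\ge1$, then $\log\binom Nk\asymp j\log(eN/j)$. In particular,
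\begin{equation}\label{eq:psi-half}
\psi(N,k)\asymp\log(eN/k)/\sqrt\ell\qquad(k\le N/2).
\end{equation}

\begin{definition}[Sub-Gaussian Vector]
A random vector $\xi\in\reals^d$ is $v$-sub-Gaussian if $\E e^{y^\top\xi}\le e^{v^2\|y\|^2/2}$ for all $y$.
\end{definition}
Such a vector is centered. By the usual covering argument, with probability at least $1-\delta$,
\begin{equation}\label{eq:norm}
\|\xi\|\le Cv\sqrt{d+\log(1/\delta)} .
\end{equation}

\begin{definition}[Lower-Tail Average]
For $u\in\reals^N$, let $A_k(u)=\min_{|I|=k}\frac1k\sum_{i\in I}u_i$.
\end{definition}
The function $A_k$ is concave and $1$-Lipschitz for $\|\cdot\|_\infty$. It satisfies
\begin{align}
A_k(u)&=\max_{\tau\in\reals}\Big\{\tau-\frac1k\sum_i(\tau-u_i)_+\Big\},\label{eq:ru}\\
kA_k(u)&=\sum_iu_i+(N-k)A_{N-k}(-u).\label{eq:flip}
\end{align}
The first identity is the formula of Rockafellar and Uryasev \cite{ru}, and its maximum is attained at the $k$-th smallest coordinate of $u$. In the second, the last term is zero if $k=N$.

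\section{Problem Formulation}\label{sec:problem}

\subsection{Network Structure}

The agents are the vertices of a connected graph whose diameter is at most a known number $D$. In a communication round, neighbors exchange messages of unrestricted size. As in \cite{source}, these rounds count toward the horizon and incur regret.

\subsection{Local Bandit Problems}

In round $t\in[T]$, all agents play the same action $x_t$ from a known compact convex set $\calX\subset\reals^d$. Agent $i$ has an unknown parameter $\theta^i_*$ and sees $r_t^i=x_t^\top\theta_*^i+\eta_t^i$. A baseline action $x_b\in\calX$ is given, and agent $i$ knows its own baseline reward $r_b^i=x_b^\top\theta_*^i$.

\subsection{Global Objective and Coalition Constraints}

The global reward is $f(x)=\frac1N\sum_ix^\top\theta_*^i$. Fix $\alpha\in(0,1)$ and $k\in[N]$.

\textbf{Coalition Constraint.} An action $x$ is \emph{$k$-safe} if
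\begin{equation}\label{eq:safe}
\sum_{i\in I}x^\top\theta_*^i\ge(1-\alpha)\sum_{i\in I}r_b^i\quad\text{whenever }|I|\ge k .
\end{equation}
Equivalently, $F(x)\ge0$, where
\[
F(x)=A_k(\mu(x)),\qquad \mu_i(x)=(x-x_b)^\top\theta_*^i+\alpha r_b^i .
\]
For $k=N$ this is the constraint of \cite{source} with a fixed baseline. For $k=1$ it protects each agent.

\subsection{Objective}

Let $x^*$ maximize $f$ over the $k$-safe actions, and let
\[
\mathcal R(T)=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).
\]
A policy \emph{achieves regret $B$ at confidence $1-\delta$} if, on every instance, with probability at least $1-\delta$, all its actions are $k$-safe and $\mathcal R(T)\le B$.

\subsection{Assumptions}

\begin{assumption}[Independent Sub-Gaussian Noise]
Given the past and $x_t$, the variables $\eta_t^1,\dots,\eta_t^N$ are independent and $R$-sub-Gaussian, where $R>0$ is known. The conditional law of $\eta^i_t$ is unknown and depends only on $(i,t,x_t)$.
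\end{assumption}

\begin{assumption}[Reward and Baseline Bounds]
For all $i$ and all $x\in\calX$, we have $x^\top\theta_*^i\in[0,1]$ and $r_b^i\ge r_l$, where $r_l>0$ is known.
\end{assumption}

We set
\begin{equation}\label{eq:Lambda}
\gamma=\alpha r_l,\qquad \Lambda=\frac{(N-k-\gamma k)_+}{\gamma N}.
\end{equation}
Thus $F(x_b)\ge\gamma$ and $|F|\le1$ on $\calX$. The number $\Lambda$ will bound the reward gained per unit of constraint violation. For a confidence parameter $\delta\in(0,1)$ we also set
\[
h=d+\log\frac1\delta,\qquad
\Psi=\sqrt{\frac hN}+\psi(N,k)\sqrt{1+\frac h\ell}.
\]
Note that $\Psi\le3\sqrt h\,\psi(N,k)$.

\section{Algorithm Description}\label{sec:algorithm}

Our algorithm, Coalition-Safe Elimination (CSE), keeps a set of candidate actions. In each episode it explores this set safely, estimates $f$ and $F$ on it, and discards the actions that are clearly unsafe or clearly suboptimal.

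\subsection{Episode Structure}

Let $C_1\ge1$ be the constant of Theorem~\ref{thm:est} below, and put
\begin{gather*}
a=C_1R\sqrt d\,\Psi,\qquad a_0=C_1R\sqrt{dh/N},\\
\kappa=\Lambda+a_0/a,\qquad J=\lceil\ell/32\rceil .
\end{gather*}
Let $S$ be the least positive integer with $a^24^S\ge T$. Episode $s\le S$ uses the parameters
\begin{gather*}
\eps_s=2^{-s},\qquad \beta_s=\frac{\gamma}{\gamma+4\eps_s},\qquad \delta_s=\frac{\delta}{2^{S-s+1}},\\
g_s=S-s+2,\qquad n_s=\frac{g_sa^2}{\beta_s^2\eps_s^2}.
\end{gather*}
It consists of $2J$ exploration blocks followed by $D$ communication rounds.

\subsection{Estimation}\label{subsec:est}

The estimator works in the following normalized setting.

\textbf{Setting (E).} The set $\calZ$ lies in the unit ball of a Euclidean space of dimension at most $d$. On it, $\mu_i(y)=y^\top\vartheta_i+o_i$ with known $o_i$ and unknown $\vartheta_i$. We observe vectors $\hat\vartheta_{i,l}$ for $i\in[N]$ and $l\in[2J]$. Their errors $\hat\vartheta_{i,l}-\vartheta_i$ are independent and $\sigma\sqrt J$-sub-Gaussian. The targets are $\bar\mu(y)=\frac1N\sum_i\mu_i(y)$ and $F(y)=A_k(\mu(y))$.

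\textbf{Pilot Estimates.} Let $\tilde\vartheta_i=\frac1J\sum_{l>J}\hat\vartheta_{i,l}$ and $\tilde\mu_i(y)=y^\top\tilde\vartheta_i+o_i$. We estimate $\bar\mu$ by $\hat\mu=\frac1N\sum_i\tilde\mu_i$. If $k>N/2$, we estimate $F$ through \eqref{eq:flip}, using $\hat\mu$ and the estimator below for $A_{N-k}(-\mu)$. So let $k\le N/2$. If
\begin{equation}\label{eq:case}
(\ell+h)\log(eN/k)\ge\ell^2/16,
\end{equation}
we take $\hat F(y)=A_k(\tilde\mu(y))$. Otherwise we proceed in three steps.

\textbf{Localization.} Put $\rho=C_0\sigma\sqrt{h+\ell}$, where $C_0\ge1$ is a large absolute constant. Let $\tilde\tau(y)$ be the $k$-th smallest coordinate of $\tilde\mu(y)$, and define
\begin{align*}
c_i(y)&=\clip_{2\rho}\big(\tilde\mu_i(y)-\tilde\tau(y)\big),\\
F_0(y)&=\tilde\tau(y)-\frac1k\sum_i\big(\tilde\tau(y)-2\rho-\tilde\mu_i(y)\big)_+ .
\end{align*}

\textbf{Cells.} Fix a partition of the unit ball into at most $(5N)^d$ pieces of diameter at most $1/N$. Two points of $\calZ$ belong to the same \emph{cell} if they lie in the same piece and share the values $\lfloor Nc_i(\cdot)/\rho\rfloor$ for all $i$. Choose one representative per cell, using only the pilot estimates.

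\textbf{Polynomial Correction.} Let $P(v)=\sum_{j=0}^Jp_jv^j$ be the polynomial of Lemma~\ref{lem:poly} with $L=\lceil\log(eN/k)\rceil$. For each representative $y$ and each $\tau$ in the grid $\mathcal G=\{j\rho/N:j\in\mathbb Z,\ |j|\le N\}$, compute
\begin{align*}
V_{i,l}&=\frac{\tau-c_i(y)-y^\top(\hat\vartheta_{i,l}-\tilde\vartheta_i)}{4\rho},\quad l\in[J],\\
Q_i(y,\tau)&=\sum_{j=0}^Jp_j\prod_{l=1}^jV_{i,l},\\
\hat A(y)&=\max_{\tau\in\mathcal G}\Big\{\tau-\frac{4\rho}k\sum_i\clip_{N^{1/4}}Q_i(y,\tau)\Big\}.
\end{align*}
For $y\in\calZ$ with representative $y'$, set $\hat F(y)=F_0(y)+\hat A(y')$.

\subsection{Action Selection}

Episode $s$ starts from a compact set $\calX_s$ and an estimate $\hat F_{s-1}$, with $\calX_1=\calX$ and $\hat F_0\equiv0$. We work in the linear span of $\calX_s-x_b$. By the Kiefer--Wolfowitz theorem \cite[Thm.~21.1]{lattimore}, there is a distribution $q$ on at most $d^2$ points of $\calX_s-x_b$ such that $V_q=\sum_yq(y)yy^\top$ satisfies $y^\top V_q^{-1}y\le d$ on all of $\calX_s-x_b$.

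\textbf{Safe Exploration.} Set $\beta(y)=1$ if $\hat F_{s-1}(x_b+y)\ge2\eps_s$, and $\beta(y)=\beta_s$ otherwise. In each block, the network plays $x_b+\beta(y)y$ exactly $\lceil q(y)n_s/J\rceil$ times for each $y$ in the support of $q$. Agent $i$ regresses the responses
\[
(r_t^i-r_b^i)/\beta(y)=y^\top\theta_*^i+\eta_t^i/\beta(y)
\]
on $y$ by least squares, separately in each block.

The Gram matrix $V$ of a block satisfies $V\succeq(n_s/J)V_q$. Hence the change of coordinates $y\mapsto\sqrt{n_s/(Jd)}\,V^{-1/2}y$ maps $\calX_s-x_b$ into the unit ball. Moreover, $V^{1/2}$ times a least squares error is $(R/\beta_s)$-sub-Gaussian. All actions of the episode are fixed at its start. Conditionally on the past, we are therefore in Setting (E) with
\begin{equation}\label{eq:sigma}
\sigma=\frac R{\beta_s}\sqrt{\frac d{n_s}},\qquad o_i=\alpha r_b^i .
\end{equation}
The estimator, run with $\delta_s$ in place of $\delta$, returns $\hat F_s$. It also gives an estimate $\hat f_s$, because $f-\bar\mu$ is a known constant.

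\textbf{Elimination.} Let $\calY_s=\{x\in\calX_s:\hat F_s(x)\ge-\eps_s\}$. The next set $\calX_{s+1}$ is the closure of
\begin{equation}\label{eq:elim}
\Big\{x\in\calY_s:\hat f_s(x)\ge\sup_{\calY_s}\hat f_s-2\kappa\eps_s\Big\}.
\end{equation}
If the candidate set is ever empty or equal to $\{x_b\}$, the network plays $x_b$ until the end.

\subsection{Communication Protocol}

During the $D$ communication rounds the network plays $x_b$, and each agent forwards all block estimates and baseline rewards that it holds. All agents then have the same data. They make every choice by the same fixed rule, so no coordinator is needed.

\begin{algorithm}
\caption{CSE (stopped after $T$ rounds)}
\begin{algorithmic}[1]
\State $\calX_1\gets\calX$, $\hat F_0\gets0$
\For{$s=1,\dots,S$}
\State Compute the design $q$ and the factors $\beta(y)$
\State Play $2J$ blocks and form local block estimates
\State Play $x_b$ for $D$ rounds and share the estimates
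\State Compute $\hat f_s,\hat F_s$ as in Section~\ref{subsec:est}
\State Compute $\calX_{s+1}$ from \eqref{eq:elim}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

The analysis has two parts. We first determine how accurately the margin of the worst coalition can be estimated. We then convert this accuracy into upper and lower bounds on the regret.

\subsection{Main Results}

The first two lemmas express one principle from opposite sides: polynomials of degree $J$ can locate a tail of mass $e^{-L}$ to within order $L/J$, and no better.

\begin{lemma}[Shifted Approximation]\label{lem:poly}
For integers $J\ge1$ and $L\ge2$, there are $w\in(0,15L/J]$ and $P(v)=\sum_{j=0}^Jp_jv^j$ with $\sum_j|p_j|\le3^{J+1}$ such that, on $[-1,1]$,
\[
(v-2w)_+-we^{-L}\le P(v)\le v_++we^{-L}.
\]
\end{lemma}

\begin{lemma}[Priors with Separated Tails]\label{lem:prior}
Let $1\le L\le K$ be integers and let $0<p\le11^{-L}$. There are $w\ge cL/K$ and probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $K$ moments such that
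\[
\nu_1(\{w\})\ge p,\qquad \int v_+\,\nu_0(dv)\le\frac{pw}{400}.
\]
\end{lemma}

\begin{theorem}[Estimating the Worst Coalition]\label{thm:est}
There are absolute constants $C_1\ge1$ and $c>0$ such that the following hold for all $1\le k\le N$.
\begin{enumerate}
\item[\emph{(i)}] \textbf{Uniform upper bound.} In Setting (E), with probability at least $1-\delta$,
\[
\sup_\calZ|\hat\mu-\bar\mu|\le C_1\sigma\sqrt{\tfrac hN},\quad
\sup_\calZ|\hat F-F|\le C_1\sigma\Psi .
\]
\item[\emph{(ii)}] \textbf{Lower bound.} Let $Y\sim\calN(u,I_N)$. Suppose that a possibly randomized estimator is within $\eps$ of $A_k(u)$ with probability at least $9/10$ whenever $\|u\|_\infty\le\sqrt\ell$. Then $\eps\ge c\,\psi(N,k)$.
\end{enumerate}
\end{theorem}

A unit-variance Gaussian observation can be split into $2J$ independent copies of variance $2J$. Hence (i) with $d=1$ and $\sigma=\sqrt2$ matches (ii), and $\psi(N,k)$ is the minimax rate for estimating $A_k$ over $\reals^N$.

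\begin{theorem}[Regret of CSE]\label{thm:upper}
For every $k\in[N]$, at confidence $1-\delta$, CSE achieves regret
\begin{equation}\label{eq:upper}
CR\sqrt{dT}\Big(\sqrt{\tfrac hN}+\Lambda\Psi\Big)+CS\Big(\frac{Sa^2}{\gamma^2}+d^2\ell+D\Big),
\end{equation}
where $S\le C\log(2+NT/R^2)$.
\end{theorem}

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Let $d\ge2$, $\alpha\le\frac12$, $r_l\le\frac12$ and $T\ge4R^2\ell/\gamma^2$. Suppose that
\begin{equation}\label{eq:range}
k\le(1-10\gamma)N\quad\text{or}\quad k\ge N/(1+\gamma).
\end{equation}
There are an action set and a baseline for which every policy that achieves regret $B$ at confidence $9/10$ has
\[
B\ge cR\sqrt T\Big(\frac1{\sqrt N}+\Lambda\,\psi(N,k)\Big).
\]
This holds even if the noise is known to be Gaussian and all observations are shared instantly.
\end{theorem}

\textbf{Orders of Magnitude and Intuition.}
For $\delta=1/10$, the first term of \eqref{eq:upper} is within a factor $Cd$ of the lower bound, and the second is polylogarithmic in $T$. Take $k\le N/2$ and $\gamma\le1/20$ in Theorem~\ref{thm:lower}, so that \eqref{eq:range} holds and $\Lambda\asymp1/\gamma$. For fixed $d\ge2$, the minimax regret then has order
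\begin{equation}\label{eq:headline}
\frac{R\sqrt T}{\alpha r_l}\cdot\frac{\log(N/k)}{\sqrt{\log N}}
\end{equation}
once $T$ exceeds a polynomial in $\log N$, $D$, $1/\gamma$, $R$ and $1/R$.

\textbf{The network advantage becomes logarithmic.} If $k/N$ is a fixed number in $(0,1-10\gamma]$, the regret decreases with the network size as $1/\sqrt{\log N}$. The full factor $1/\sqrt N$ returns for $k\ge N/(1+\gamma)$, where $\Lambda=0$ and the constraint no longer lowers the optimal reward.

\textbf{There is a break-even coalition size.} At $k\approx Ne^{-\sqrt{\log N}}$, the rate \eqref{eq:headline} is that of a network with two agents. It is of smaller order when $\log(N/k)\ll\sqrt{\log N}$ and of larger order when $\log(N/k)\gg\sqrt{\log N}$.

\textbf{Polynomially small groups behave like individuals.} For all $k\le N^{0.99}$, the rate \eqref{eq:headline} has the same order as for $k=1$, although each coalition can divide its own noise by $\sqrt k$.

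\subsection{Proofs}

\textbf{Proof of Lemma~\ref{lem:poly}.}
We smooth with a Jackson kernel whose order grows with $L$. Put $m=\lfloor J/L\rfloor+1$ and $w=15/m\le15L/J$. Let $\xi\in[-\pi,\pi]$ have density proportional to
\[
\Big(\frac{\sin(m\varphi/2)}{m\sin(\varphi/2)}\Big)^{2L}.
\]
This is an even trigonometric polynomial of degree $L(m-1)\le J$. It is at most $(\pi/(m|\varphi|))^{2L}$ on $[-\pi,\pi]$, and at least $(2/\pi)^{2L}$ for $|\varphi|\le\pi/m$. Therefore
\begin{align*}
\E(|\xi|-w)_+&\le\frac{\int_w^\infty\varphi\,(\pi/(m\varphi))^{2L}d\varphi}{(\pi/m)(2/\pi)^{2L}}\\
&=\frac{\pi w}{4L-4}\Big(\frac{\pi^2}{30}\Big)^{2L-1}\le we^{-L}.
\end{align*}
The function $\varphi\mapsto\E(\cos(\varphi+\xi)-w)_+$ is an even trigonometric polynomial of degree at most $J$. It thus equals $P(\cos\varphi)$ for a polynomial $P$ of degree at most $J$. Both inequalities follow from $|\cos(\varphi+\xi)-\cos\varphi|\le w+(|\xi|-w)_+$.

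Finally, $0\le P\le1$ on $[-1,1]$, so its Chebyshev coefficients are at most $2$ in absolute value. By the three-term recurrence, the absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Hence $\sum_j|p_j|\le3^{J+1}$. \hfill$\square$

\textbf{Proof of Lemma~\ref{lem:prior}.}
Write $\mathsf e_y$ for the unit mass at $y$, and $\|\cdot\|$ for the total variation norm of a signed measure. Put $b=\epsilon L$, where the absolute constant $\epsilon\in(0,1]$ is chosen below.

\emph{An extrapolation measure.} Let $\lambda_0,\dots,\lambda_L$ be the Lagrange weights that express the value at $b$ of a polynomial of degree at most $L$ through its values at the nodes $-bj/L$. Then
\[
\zeta=\mathsf e_b-\sum_{j=0}^L\lambda_j\,\mathsf e_{-bj/L}
\]
annihilates these polynomials. Also,
\[
\sum_j|\lambda_j|=\sum_j\frac{\prod_{i\ne j}(L+i)}{j!\,(L-j)!}\le\frac{(4L)^L}{L!}\le(4e)^L .
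\]

\emph{Removing its low frequencies.} Fix a smooth, real, even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $H$ be the function with Fourier transform $\chi$. Three integrations by parts give
\[
|H^{(n)}(x)|\le C3^n(1+|x|)^{-3}\qquad\text{for all }n\ge0 .
\]
Put $g(x)=\int H(x-y)\,\zeta(dy)$. The measure $\zeta$ annihilates the Taylor polynomial of degree $L$ of $y\mapsto H(x-y)$, so
\[
|g(x)|\le\|\zeta\|\frac{b^{L+1}}{(L+1)!}\sup_{|y|\le b}|H^{(L+1)}(x-y)| .
\]
Here $\|\zeta\|\le12^L$ and $b^{L+1}/(L+1)!\le b(e\epsilon)^L$. The integral of $(1+|x|)\sup_{|y|\le b}(1+|x-y|)^{-3}$ is at most $C(1+b)^2\le C4^L$. For a small enough absolute $\epsilon$, we conclude that
\begin{equation}\label{eq:g}
\int(1+|x|)|g(x)|\,dx\le b(C\epsilon)^L\le\min\Big\{1,\frac b{800}\Big\}.
\end{equation}
The signed measure $\omega=\zeta-g\,dx$ has Fourier transform $\hat\zeta(1-\chi)$, which vanishes on $[-1,1]$. In particular, its positive and negative parts $\omega_1$ and $\omega_0$ have the same mass $Z$. By \eqref{eq:g}, $Z\le(2+(4e)^L)/2\le11^L$.

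\emph{Mapping to an interval.} Let $\nu_j$ be the image of $p\,\omega_j+(1-pZ)\mathsf e_0$ under $x\mapsto\sin(x/K)$. For $n\le K$, the function $\sin^n(x/K)$ is a combination of exponentials with frequencies in $[-1,1]$. Hence $\nu_0$ and $\nu_1$ share their first $K$ moments.

Put $w=\sin(b/K)\ge b/(2K)=\epsilon L/(2K)$. The measure $\omega_1$ has a unit atom at $b$, so $\nu_1(\{w\})\ge p$. The atoms of $\omega_0$ lie in $[-b,0]$, where $\sin(x/K)\le0$. Its remaining part has density at most $|g|$. By \eqref{eq:g},
\[
\int v_+\,d\nu_0\le\frac pK\int|x||g(x)|\,dx\le\frac{pb}{800K}\le\frac{pw}{400}.
\]
\hfill$\square$

\textbf{Proof of Theorem~\ref{thm:est}(i).}
The pilot errors $\tilde\vartheta_i-\vartheta_i$ are independent and $\sigma$-sub-Gaussian. Applying \eqref{eq:norm} to their average gives the bound on $\hat\mu$ with probability $1-\delta/4$. Put $L_0=\log(eN/k)$. It suffices to show that, for $k\le N/2$, with probability $1-\delta/2$,
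\begin{equation}\label{eq:goal}
\sup_\calZ|\hat F-F|\le C\sigma\sqrt{h+\ell}\;L_0/\ell .
\end{equation}
Indeed, this is the claim for $k\le N/2$ by \eqref{eq:psi-half}. For $k>N/2$ the claim then follows from \eqref{eq:flip}, because $(N-k)\log\frac{eN}{N-k}\asymp\log\binom Nk$ when $N/2<k<N$.

\emph{The plug-in case.} Suppose that \eqref{eq:case} holds. Apply \eqref{eq:norm} to the average pilot error of each of the at most $e^{kL_0}$ coalitions of size $k$. A union bound gives an error of at most $C\sigma(\sqrt{h/k}+\sqrt{L_0})$. We always have $1/\sqrt k\le CL_0/\ell$, as one sees by treating $k\le\sqrt N$ and $k>\sqrt N$ separately. Also, \eqref{eq:case} gives $\sqrt{L_0}\le4\sqrt{h+\ell}\,L_0/\ell$. This proves \eqref{eq:goal}.

From now on \eqref{eq:case} fails, so that
\begin{equation}\label{eq:dense}
N/k\le N^{1/16},\qquad d\le h\le\ell^2 .
\end{equation}
If $C_0$ is large enough, \eqref{eq:norm} gives $\max_i\|\tilde\vartheta_i-\vartheta_i\|\le\rho$ with probability $1-\delta/4$. We condition on pilot estimates with this property.

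\emph{Localization is exact.} Put $e_i(y)=y^\top(\vartheta_i-\tilde\vartheta_i)$ and $u_i(y)=c_i(y)+e_i(y)$. Then $|e_i|\le\rho$ and $|u_i|\le3\rho$. We claim that
\begin{equation}\label{eq:local}
F(y)=F_0(y)+A_k(u(y)).
\end{equation}
Write $z_i=\tilde\mu_i-\tilde\tau$, so that $F=\tilde\tau+A_k(z+e)$. The $k$-th smallest coordinates of $(z_i)$ and $(c_i)$ are zero. Hence those of $z+e$ and $u$ lie in $[-\rho,\rho]$, and for both vectors we may restrict \eqref{eq:ru} to $|\tau|\le\rho$. For such $\tau$,
\[
(\tau-z_i-e_i)_+=(\tau-u_i)_++(-2\rho-z_i)_+ ,
\]
as one checks in the cases $z_i<-2\rho$, $|z_i|\le2\rho$ and $z_i>2\rho$. This proves \eqref{eq:local}.

\emph{There are few cells.} The integers $\lfloor Nc_i(y)/\rho\rfloor$ are determined by the signs of the affine functions
\[
(y,\tau)\mapsto\tilde\mu_i(y)-\tau-j\rho/N,\qquad i\in[N],\ |j|\le2N,
\]
at the point $(y,\tilde\tau(y))$. Any $n$ affine functions on $\reals^{d+1}$ have at most $\sum_{j\le d+1}2^j\binom nj\le(2n+1)^{d+1}$ sign patterns. So there are at most $(11N^2)^{d+1}(5N)^d\le e^{C\ell^3}$ cells. Within a cell, $\|u(y)-u(y')\|_\infty\le2\rho/N$. By \eqref{eq:local}, it remains to compare $\hat A(y)$ with $A_k(u(y))$ at the representatives.

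\emph{Sampling error.} Fix a representative $y$ and $\tau\in\mathcal G$. The variables $V_{i,l}$ are independent. They have means $v_i=(\tau-u_i)/(4\rho)\in[-1,1]$ and variances at most $\sigma^2J/(16\rho^2)\le1$. Consequently $\E Q_i=P(v_i)$ and
\[
(\E Q_i^2)^{1/2}\le3^{J+1}2^{J/2}\le3\cdot5^J\le CN^{1/16}.
\]
Clipping changes each mean by at most $\E Q_i^2/N^{1/4}\le CN^{-1/8}$. Now apply Hoeffding's inequality with a union bound over $(y,\tau)$. By \eqref{eq:dense}, with probability $1-\delta/4$, all these pairs satisfy
\begin{multline*}
\Big|\frac1N\sum_i\big(\clip_{N^{1/4}}Q_i-P(v_i)\big)\Big|\\
\le CN^{-1/8}+CN^{-1/4}\ell^{3/2}\le CN^{-1/8}.
\end{multline*}
Since $N/k\le N^{1/16}$, the value $\hat A(y)$ is within $C\rho N^{-1/16}$ of $\max_{\mathcal G}G$, where $G(\tau)=\tau-\frac{4\rho}k\sum_iP(v_i)$.

\emph{Approximation error.} Let $\Phi(\tau)=\tau-\frac1k\sum_i(\tau-u_i)_+$. Lemma~\ref{lem:poly} and $e^{-L}\le k/N$ give
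\[
\Phi(\tau)-4\rho w\le G(\tau)\le\Phi(\tau-8\rho w)+12\rho w .
\]
By \eqref{eq:ru}, $\Phi\le A_k(u)$ everywhere. At the largest grid point not exceeding the $k$-th smallest coordinate of $u$, we have $\Phi\ge A_k(u)-\rho/N$. The total error is therefore at most $C\rho(w+N^{-1/16})\le C\rho L_0/\ell$, which is \eqref{eq:goal}. \hfill$\square$

\textbf{Proof of Theorem~\ref{thm:est}(ii).}
In the first two steps we assume only a success probability of $4/5$.

\emph{The parametric term.} For $u=0$ and $u=\mathbf 1/(5\sqrt N)$, the laws of $Y$ are within $1/10$ in total variation, by Pinsker's inequality. Hence $\eps\ge1/(10\sqrt N)$. This settles the cases $k=N$ and $N<600$.

\emph{The case $k\le N/2$, $N\ge600$.} Set
\begin{gather*}
k'=\lceil k/1000\rceil,\quad n=N-k+k',\quad p=20k'/n,\\
L=\lfloor\log_{11}(1/p)\rfloor,\quad K=\lceil\log_2(10N)\rceil,\quad M=\sqrt K/4 .
\end{gather*}
Then $M\le\sqrt\ell$ and $1/N\le p\le\min\{1/11,\,40k/N\}$. It follows that $1\le L\le K$ and $L\ge c\log(eN/k)$. Take $\nu_0,\nu_1,w$ from Lemma~\ref{lem:prior}. Under prior $j\in\{0,1\}$, set $k-k'$ coordinates of $u$ equal to $-M$. Set the other $n$ equal to $-Mv_i$, with $v_i$ drawn independently from $\nu_j$. If $U$ is the sum of the $k'$ largest $v_i$, then
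\[
A_k(u)=-M(k-k'+U)/k .
\]

Under prior $1$, the number of $v_i$ equal to $w$ is binomial with mean at least $20k'$. By Chebyshev's inequality, $U\ge k'w$ with probability at least $9/10$. Under prior $0$, we have $U\le\sum_i(v_i)_+$, and this sum has mean at most $k'w/20$. By Markov's inequality, $U\le k'w/2$ with probability at least $9/10$. On these two events the values of $A_k(u)$ are separated by
\[
\Delta=\frac{Mk'w}{2k}\ge\frac{cL}{\sqrt K}\ge\frac{c\log(eN/k)}{\sqrt\ell}.
\]

We bound the distance between the two laws of $Y$ as in \cite{cailow}. The density of $\calN(t,1)$ relative to $\calN(0,1)$ is $\sum_jt^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The first $K$ moments agree. By the Cauchy--Schwarz inequality, the total variation distance in one coordinate is thus at most
\[
\Big(\sum_{j>K}\frac{M^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>K}4^{-j}\Big)^{1/2}\le\frac1{10N}.
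\]
The two laws of $Y$ are within $1/10$, so the two error probabilities of any test sum to at least $9/10$. If $\eps<\Delta/2$, thresholding the estimator would give a sum of at most $2(\frac15+\frac1{10})$. Hence $\eps\ge\Delta/2$.

\emph{The case $N/2<k<N$.} Put $j=N-k$. With probability at least $0.95$, $|\sum_i(Y_i-u_i)|\le2\sqrt N$. By \eqref{eq:flip}, we can then estimate $A_j(-u)$ to within $(k\eps+2\sqrt N)/j$ with probability at least $4/5$. The previous case gives
\[
k\eps+2\sqrt N\ge cj\log(eN/j)/\sqrt\ell .
\]
The first step gives $2\sqrt N\le40k\eps$, and the claim follows. \hfill$\square$

\textbf{Proof of Theorem~\ref{thm:upper}.}
\emph{The value of violating the constraint.} Fix $x\in\calX$, and let $I$ be a coalition of size $k$ that attains $F(x)$. The sum of $(x-x_b)^\top\theta_*^i$ is at most $kF(x)-k\gamma$ over $I$, and at most $N-k$ over its complement. Thus
\begin{equation}\label{eq:gain}
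f(x)-f(x_b)\le\gamma\Lambda+F(x)_+ .
\end{equation}
If $F(x)=-v<0$, then $x_b+\frac\gamma{\gamma+v}(x-x_b)$ is $k$-safe by concavity. By \eqref{eq:gain}, its reward is at least $f(x)-\Lambda v$. Hence, for all $x\in\calX$,
\begin{equation}\label{eq:penalty}
f(x)\le f(x^*)+\Lambda\,(-F(x))_+ .
\end{equation}

\emph{The good event.} Episode $S$ would last more than $T$ rounds, so no later episode is needed. Note that $d+\log(1/\delta_s)\le g_sh$ and $\sum_s\delta_s\le\delta$. By Theorem~\ref{thm:est}(i) and \eqref{eq:sigma}, with probability at least $1-\delta$, every completed episode satisfies
\begin{equation}\label{eq:good}
|\hat F_s-F|\le\eps_s,\quad|\hat f_s-f|\le\frac{a_0}a\eps_s\quad\text{on }\calX_s .
\end{equation}
We work on this event.

\emph{Elimination.} Suppose that $x^*\in\calX_s$. Then $x^*\in\calY_s$. Every $x\in\calY_s$ has $F(x)\ge-2\eps_s$, so \eqref{eq:penalty} and \eqref{eq:good} give $\hat f_s(x)\le\hat f_s(x^*)+2\kappa\eps_s$. Hence $x^*\in\calX_{s+1}$. Every point of \eqref{eq:elim} has $f(x)\ge f(x^*)-4\kappa\eps_s$. By continuity of $f$ and $F$ and by induction, for $s\ge2$ and $x\in\calX_s$,
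\begin{equation}\label{eq:inv}
F(x)\ge-4\eps_s,\qquad f(x^*)-f(x)\le8\kappa\eps_s .
\end{equation}
Also $|\hat F_{s-1}-F|\le2\eps_s$ on $\calX_s\subset\calX_{s-1}$. This bound and the first part of \eqref{eq:inv} hold for $s=1$ as well, since $|F|\le1$.

\emph{Safety.} Let $x=x_b+y$ be a design point. If $\beta(y)=1$, then $F(x)\ge\hat F_{s-1}(x)-2\eps_s\ge0$. Otherwise concavity gives
\[
F(x_b+\beta_sy)\ge(1-\beta_s)\gamma-4\beta_s\eps_s=0 .
\]
The baseline is safe, so all actions played are $k$-safe.

\emph{Summing the regret.} If $\beta(y)=\beta_s$, then $F(x)\le4\eps_s$. By \eqref{eq:gain}, shrinking $x$ loses at most $(4\eps_s/\gamma)(\gamma\Lambda+4\eps_s)$ in reward. Together with \eqref{eq:inv}, an exploration round of episode $s\ge2$ has regret at most
\begin{equation}\label{eq:round}
12\kappa\eps_s+16\eps_s^2/\gamma .
\end{equation}
Since $n_s=g_sa^2(2^s+4/\gamma)^2$, episode $s$ has at most
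\[
4g_sa^24^s+64g_sa^2/\gamma^2+2Jd^2
\]
exploration rounds. In each episode $s\ge2$, charge the first $4g_sa^24^s$ of them at the rate \eqref{eq:round}. Charge every other round, including communication rounds and all of episode $1$, at rate $1$. This gives
\[
\mathcal R(T)\le48\kappa a^2\sum_{s=2}^Sg_s2^s+CS\Big(\frac{Sa^2}{\gamma^2}+d^2\ell+D\Big).
\]
The sum is at most $6\cdot2^S$, and $a2^S\le2\sqrt T$ whenever the sum is nonempty. The first term is therefore at most $C(a_0+\Lambda a)\sqrt T$, which proves \eqref{eq:upper}. The bound on $S$ follows from $a\ge R/\sqrt N$. \hfill$\square$

\textbf{Proof of Theorem~\ref{thm:lower}.}
Take $\calX=\{(1,z):0\le z\le1\}$, $x_b=(1,0)$ and $\theta_*^i=(r_l,b_i)$, padded with zeros if $d>2$. The noise is $\calN(0,R^2)$. All slopes $b_i$ below lie in $[-2\gamma,\frac12]$, so all mean rewards lie in $[0,1]$. We have $F(z)=\gamma+zA_k(b)$. Put $\sigma=R/\sqrt T$, so that $\sigma\sqrt\ell\le\gamma/2$. Let $\bar z=\frac1T\sum_tz_t$.

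\emph{The case $k\ge N/(1+\gamma)$.} Here $\Lambda=0$. Let all slopes equal $v$, or all equal $-v$, where $v=\sigma/(10\sqrt N)$. All actions are safe, and the regrets are $Tv(1-\bar z)$ and $Tv\bar z$ respectively. The Kullback--Leibler divergence between the two histories is at most $2NTv^2/R^2=1/50$, so their total variation distance is at most $1/10$. If $B<Tv/2$, comparing $\bar z$ with $1/2$ would identify the instance with probability $9/10$, a contradiction. Hence $B\ge R\sqrt{T/N}/20$.

\emph{The case $k\le(1-10\gamma)N$.} We turn the policy into an estimator. Put $m=N-k$ and $N'=k+\lfloor m/2\rfloor$. Given $u\in\reals^{N'}$ with $\|u\|_\infty\le\sqrt{\log(eN')}$, set
\[
b_i=-\tfrac32\gamma+\sigma u_i\ \ (i\le N'),\qquad b_i=\tfrac12\ \ (i>N').
\]
The first $N'$ slopes lie in $[-2\gamma,-\gamma]$. The average slope is at least $\frac m{4N}-2\gamma\ge\frac m{20N}$. The best safe action is thus the largest one,
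\[
z^*=\frac{\gamma}{\frac32\gamma-\sigma A_k(u)}\in\Big[\frac12,1\Big].
\]

The interaction can be simulated from $Y\sim\calN(u,I_{N'})$. Indeed, $-\frac32\gamma+\sigma Y_i$ is distributed as the mean of $T$ independent variables $W_{i,t}\sim\calN(b_i,R^2)$. Their conditional law given the mean does not depend on $b_i$, so we can generate them. When the policy plays $z_t$, we give agent $i\le N'$ the reward $r_l+z_tW_{i,t}$ plus independent $\calN(0,R^2(1-z_t^2))$ noise. The remaining agents have known parameters.

With probability at least $9/10$, all $z_t\le z^*$ and the regret is at most $B$. On this event $0\le z^*-\bar z\le20NB/(mT)$. Since $z\mapsto1/z$ is $4$-Lipschitz on $[\frac12,1]$, the estimator
\[
\frac1\sigma\Big(\frac{3\gamma}2-\frac{\gamma}{\max(\bar z,1/2)}\Big)
\]
is then within $80\gamma NB/(mR\sqrt T)$ of $A_k(u)$. Theorem~\ref{thm:est}(ii) yields
\[
B\ge cR\sqrt T\,\frac m{\gamma N}\,\psi(N',k).
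\]
We have $N/2\le N'\le N$. If $m\ge2$, then $\min(k,N'-k)$ is within a factor $3$ of $\min(k,m)$, so $\psi(N',k)\asymp\psi(N,k)$. If $m=1$, both have order $N^{-1/2}$. Finally, $m/(\gamma N)\ge\max(10,\Lambda)$ and $\psi(N,k)\ge N^{-1/2}$, which gives the stated bound. \hfill$\square$

\section{Conclusion}

We asked what a network gains from collaboration when its stage-wise guarantee must cover every coalition of $k$ agents. In fixed dimension and for long horizons, the minimax regret has order $R\sqrt T\,(N^{-1/2}+\Lambda\psi(N,k))$ throughout the range \eqref{eq:range}. The $\sqrt N$ gain of the average-safety model is thus confined to coalitions that contain almost all agents. For smaller fixed fractions of the network, the gain is $\sqrt{\log N}$.

Several questions remain. The leading terms of our regret bounds differ by a factor of up to $Cd$. We have not matched them in the window $(1-10\gamma)N<k<N/(1+\gamma)$, where the constraint stops binding, although Theorems~\ref{thm:est} and~\ref{thm:upper} hold there. Our constants are not optimized, the estimator examines $N^{O(d)}$ cells, and the agents forward all their estimates. It would be useful to attain the same rate in polynomial time, with short messages, or with a baseline that varies over time.

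\end{document}
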